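# No Forward Price Rule Beats the Pruned Modified Auction Algorithm by More Than a Constant on Bounded-Degree Graphs with Uniform Random Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified auction algorithm of Cerulli, De Leone and Piacente saves path extensions and contractions by relaxing dual feasibility. We bound what any price rule can save in this way, provided that unreached nodes keep the price zero. On every graph of bounded out-degree with independent costs uniform on $[0,1]$, the modified algorithm with pruning attains this bound in expectation, up to a constant factor. The competing rule may know the whole input and change many prices at no charge. For the same costs on a two-way $w\times L$ grid, $2\le w\le L$, traversed between opposite corners, the gain over the pruned standard auction lies between $\Omega(L/w^3)$ and $O(L/w)$. Two examples show that optimality fails by a polynomial factor if the costs are adversarial or the degree is unbounded.

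## 1. Introduction

This paper asks how much the auction algorithm for shortest paths can gain from a better price rule. The algorithm, due to Bertsekas [4], keeps a candidate path from the origin and a price for every node. It repeatedly extends or contracts the path by one arc. We call either operation a *move*.

Pallottino and Scutellà [13] made the algorithm strongly polynomial by pruning the unused arcs that enter a node once it has been reached. With stronger reductions, Bertsekas, Pallottino and Scutellà [5] obtained running times $O(n\min\{m,n\log n\})$ and $O(n^2)$ for $n$ nodes and $m$ arcs. Cerulli, Festa and Raiconi [7] later avoided contractions by introducing virtual sources.

Cerulli, De Leone and Piacente [6] changed the price rule instead. Their Modified Auction Algorithm raises a price to a second minimum, so that arcs of the candidate path may violate their dual constraints. They observed that pruning remains valid, and proved finite termination. Against the pruned standard algorithm, they measured savings below 50% on grids with additional random arcs. On pure grids the gain was sometimes more than tenfold, and it was especially large on long grids. They attributed this to the number of nodes on the candidate paths. We know of no published analysis of this gain, or of how far it can be increased.

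We compare the pruned modified algorithm with all price rules that respect the relaxed conditions of [6] and leave unreached nodes at price zero. Moves are counted, and price changes are free. The results are as follows.

- For independent costs with densities on $[0,1]$ bounded above and away from zero, the modified algorithm is optimal in expectation, up to a constant, on **every** graph of bounded out-degree (Theorem 3.5).
- For uniform costs on a two-way $w\times L$ grid with $2\le w\le L$, traversed between opposite corners, the standard algorithm makes $\Theta(wL^2)$ expected moves. Every rule needs $\Omega(w^2L)$, and the modified algorithm makes $O(w^4L)$ (Theorem 4.5). Long paths alone therefore do not produce a large gain: on a square grid no rule gains more than a constant.
- The modified algorithm can lose a factor $\Omega(n)$ with adversarial costs and out-degree three. It can lose a factor $\Omega(n^{1/4}/\sqrt{\log n})$ with uniform costs and unbounded degree.

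Optimality on each individual graph is in the spirit of the universal optimality of Dijkstra's algorithm [11], which concerns a different model. The invariant in Lemma 3.2 is analogous to the backed-up values of Korf's recursive best-first search [12]. The travel cost of best-first search is studied in [10].

The upper bound for grids uses the merging of shortest paths in first-passage percolation. For fixed width this follows from Ahlberg's regeneration argument [1]. The scale $w^3$, and the idea of obtaining it by perturbing the costs, come from Dembin, Elboim and Peled [9, Proposition 1.7]; see [8] for related fluctuation bounds. We give a short proof of the version that we need.

Section 2 defines the algorithms, and Section 3 proves the optimality theorem. Section 4 treats networks like those tested in [6]. Section 5 contains the two examples.

## 2. The Algorithms

Let $\mathcal G=(\mathcal N,\mathcal A)$ be a directed graph with $n$ nodes, no loops or parallel arcs, and out-degrees at most $\Delta$. All nodes are reachable from the origin $s$. A node is *reached* once it has been the terminal node of the candidate path. An extension to an unreached node is a *discovery*. A run stops when all nodes in a given nonempty set $D\subseteq\mathcal N\setminus\{s\}$ of destinations have been reached.

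Let $d(i)$ be the distance from $s$ to $i$ under the costs $c$. For an arc $e=(i,j)$ put
$$\theta_e=d(i)+c_{ij}.$$

**Assumption 1.** The costs are positive and the numbers $\theta_e$ are distinct.

**Assumption 2.** The costs are independent random variables in $[0,1]$, with densities between $\alpha>0$ and $\beta$ on that interval.

Assumption 1 is in force throughout. Assumption 2 implies it almost surely, because distinct sets of arcs then have distinct total costs.

The shortest path tree $T$ is unique. Let $\rho(u,v)$ be the number of arcs between $u$ and $v$ in $T$, ignoring directions, and let $h(v)=\rho(s,v)$. List the nodes as $v_0=s,v_1,\dots$ by increasing distance. Let $v_q$ be the last destination in the list, and put
$$\tau^*=d(v_q),\qquad W=\sum_{k=1}^q\rho(v_{k-1},v_k). \tag{1}$$

*Pruning* deletes the arcs entering $s$ at the start. At each discovery, it deletes the other arcs entering the discovered node. Since a forward star may become empty, we allow the price $+\infty$. The algorithm of [6] then takes the following form.

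**Modified Auction Algorithm with pruning**

**Step 0:** Start with the path $(s)$ and with $\pi=0$.

**Step 1:** Stop if all destinations have been reached. Otherwise denote the terminal node by $i$.

**Step 2:** List the values $c_{ip}+\pi_p$ for the remaining arcs $(i,p)$. If $i$ has a predecessor $k$ on the path, add the value $\pi_k-c_{ki}$. Set $\pi_i$ to the second smallest entry, or to $+\infty$ if there is only one entry.

**Step 3:** If the smallest entry belongs to an arc $(i,p)$, extend the path to $p$, and prune if this is a discovery. Otherwise contract the path. Return to Step 1.

The proof of Lemma 3.2 shows that the smallest entry is always finite and unique.

The *standard algorithm* computes instead the least value of $c_{ip}+\pi_p$ over the remaining arcs $(i,p)$, with $\min\emptyset=+\infty$. If $\pi_i$ is smaller, it raises $\pi_i$ to that value and contracts the path, unless $i=s$. Otherwise it extends along a minimizing arc.

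We write $M$ and $S$ for the numbers of moves of the modified and standard algorithms. Both use pruning and start from zero prices.

**Definition.** An *admissible method* starts from the path $(s)$, makes moves along remaining arcs, and prunes. It may delete further arcs outside $T$. It keeps unreached nodes at price zero and sets the other prices arbitrarily. Immediately after each discovery, while the new node still has price zero, the prices must satisfy
$$\pi_l\le c_{lp}+\pi_p\quad\text{for remaining arcs $(l,p)$ off the candidate path}, \tag{2a}$$
$$\pi_l\ge c_{lp}+\pi_p\quad\text{for arcs $(l,p)$ on the candidate path}. \tag{2b}$$

These are the conditions of [6, Lemma 3.1]. An admissible method may know the entire input, lower prices, and change many prices between two moves.

**Remark 1.** Our lower bounds also cover methods that do not prune but always maintain (2) with finite prices, equal to zero at unreached nodes. Their path arcs have nonpositive reduced costs and all other arcs have nonnegative reduced costs. Their candidate paths are therefore shortest paths, and never use an arc that pruning would delete.

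**Remark 2.** The proofs below show that $M$, $S$ and $W$ depend on the costs only through the order of the numbers $\theta_e$. They are unchanged by rounding to a sufficiently fine integer scale. Coarse integer costs, which produce ties, are not covered.

## 3. Optimality of the Modified Auction Algorithm

We first show that $W$ is the least possible number of moves. We then bound $M$ by the length of a longer tour in $T$, which includes trips made for arcs that have since been pruned. Finally we compare both tours with the same integral.

**Lemma 3.1.** *Every admissible method discovers $v_1,\dots,v_q$ in this order, through arcs of $T$. The least number of moves of an admissible method is $W$.*

**Proof.** Suppose that $v_0,\dots,v_{k-1}$ have been reached through arcs of $T$. The remaining arcs among them are the tree arcs. Among the arcs leaving this set, let $e'=(i',v_k)$ have the least $\theta$. It is the tree arc entering $v_k$.

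Let the next discovery use $e=(i,j)$, and let $l$ be the last common node of the tree paths from $s$ to $i$ and to $i'$. Apply (2b) along the candidate path from $l$ to $j$, and (2a) along the tree path from $l$ to $v_k$. If $e\ne e'$, the second path has no arc on the candidate path, and we get
$$\theta_e-d(l)\le\pi_l\le\theta_{e'}-d(l).$$
This contradicts the choice of $e'$. Hence $e=e'$. All moves follow arcs of $T$, so at least $W$ moves are made.

Conversely, walk directly from each $v_{k-1}$ to $v_k$, using the prices $\pi_x=d(v_k)-d(x)$ at all reached nodes $x$. These prices satisfy (2). □

Let $e_1,\dots,e_r$ be the arcs of the original graph with $\theta_e\le\tau^*$, in increasing order of $\theta_e$. Let $u_k$ be the tail of $e_k$, so that $u_1=s$. Put
$$W^+=\sum_{k=1}^{r-1}\rho(u_k,u_{k+1}).$$

**Lemma 3.2.** *We have $W\le M\le 2q+W^+$.*

**Proof.** Give each reached node $x$ a *record* $g_x$. To *refresh* $x$ means to set $g_x$ to the least $\theta_e$ over the arcs from $x$ to currently unreached nodes, or to $+\infty$ if there is none. We refresh $x$ whenever it becomes terminal, and also just after a discovery made from $x$. Records never decrease.

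For a reached node $x$ other than the terminal node, let $B_x$ consist of the reached nodes whose path in $T$ to the terminal node contains $x$. We prove by induction that discoveries occur as in Lemma 3.1 and that
$$d(x)+\pi_x=\min_{y\in B_x}g_y \tag{3}$$
for every such $x$.

Let $i$ be terminal, and add $d(i)$ to each entry in Step 2. The entries become the numbers $\theta_e$ for the arcs from $i$ to unreached nodes, and the numbers $d(x)+\pi_x$ for the reached neighbors $x$ of $i$ in $T$. The sets $B_x$ of these neighbors partition the reached nodes other than $i$. By (3), the smallest entry is therefore the smallest record, which we call $\lambda$.

Every arc leaving the reached set has $\theta_e\ge\lambda$. As a destination is still unreached, it follows that $\lambda\le\tau^*$. Finite entries come from different arcs, so the smallest entry is unique.

If $i$ holds the smallest record, the algorithm makes a discovery along the arc of least $\theta$ leaving the reached set. Otherwise it moves one step toward the holder of the smallest record. In both cases the new value of $d(i)+\pi_i$ is the minimum of the entries not chosen. This is (3) for the new set $B_i$. For the other nonterminal nodes $x$, neither $B_x$ nor the records in it have changed. This completes the induction and gives $M\ge W$.

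Divide the run into *stages* during which $\lambda$ is constant. In the stage with $\lambda=\theta_e$, the terminal node travels directly to the tail of $e$. If the head of $e$ has already been reached, the refresh on arrival ends the stage. Otherwise one more move discovers the head and ends the stage.

The arcs of successive stages form a subsequence of $e_1,\dots,e_r$, starting with $e_1$. By the triangle inequality, the tour through their tails has length at most $W^+$. Each discovery adds at most two moves to this tour. □

Equation (3) also shows that the modified algorithm is admissible. Just after a discovery, a tree arc $(l,p)$ between previously reached nodes has $B_l\subset B_p$ if it is on the path, and $B_p\subset B_l$ otherwise. For an arc $e$ from $l$ to an unreached node, $d(l)+\pi_l\le g_l\le\theta_e$. The last arc of the path satisfies (2b) by Step 2.

For $\tau\ge0$, let $R_\tau=\{v:d(v)\le\tau\}$, and let the *frontier* $F_\tau$ be the set of arcs leaving $R_\tau$. Define
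$$\Phi_\tau=\min_{x\in R_\tau}\ \sum_{(i,j)\in F_\tau}\bigl(\rho(x,i)+1\bigr). \tag{4}$$
Let $\sigma_\tau$ be the minimizing node that is nearest to $s$ in cost.

The *history* at time $\tau$ consists of the nodes of $R_\tau$, their distances and their tree arcs. It determines $\Phi_\tau$, $\sigma_\tau$ and whether $\tau<\tau^*$. Specifying a history imposes a separate condition on each arc with tail in $R_\tau$. Under Assumption 2 the costs therefore remain independent given the history. A frontier arc $(i,j)$ is conditioned only on $c_{ij}>\tau-d(i)$, and arcs with tails outside $R_\tau$ keep their original laws. The same holds for the history at time $d(v_k)$.

**Lemma 3.3.** *Under Assumption 2,*
$$\mathbb E W\ge\alpha\,\mathbb E\int_0^{\tau^*}\Phi_\tau\,d\tau .$$

**Proof.** Condition on the history at time $\tau=d(v_{k-1})$, and suppose that it shows $k\le q$. For $e\in F_\tau$ put $X_e=\theta_e-\tau$, and let $X=\min_eX_e=d(v_k)-\tau$.

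The $X_e$ are independent. The hazard rate $\eta_e(x)$ of $X_e$, that is, its density divided by $\mathbb P(X_e>x)$, is at least $\alpha$ wherever it is defined. Hence
$$\mathbb P(X_e=X)=\int_0^\infty\eta_e(x)\,\mathbb P(X>x)\,dx\ge\alpha\,\mathbb EX .$$
If $e=(i,j)$ attains the minimum, then $\rho(v_{k-1},v_k)=\rho(v_{k-1},i)+1$. The conditional expectation of $\rho(v_{k-1},v_k)$ is thus at least $\alpha\Phi_\tau\mathbb EX$. Since $\Phi$ is constant on $[d(v_{k-1}),d(v_k))$, summing over $k$ proves the lemma. □

The next lemma charges each part of the longer tour to a frontier that existed slightly more than one time unit earlier.

**Lemma 3.4.** *Under Assumption 2, with $K=(\beta\Delta+2)e^{\beta\Delta+1}$,*
$$\mathbb EW^+\le 2\beta\Delta^2K\Bigl(2+\mathbb E\int_0^{\tau^*}\Phi_\tau\,d\tau\Bigr).$$

**Proof.** Write $\theta_k$ for $\theta_{e_k}$. For $k<r$ we have
$$d(u_k),\ d(u_{k+1})\in[\theta_k-1,\ \theta_k]. \tag{5}$$
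The lower bounds hold because costs are at most 1, and $d(u_k)<\theta_k$ is clear. The number $d(u_{k+1})$ is smaller than $\theta_{k+1}$, and is either zero or the value $\theta_e$ of a tree arc. Hence it is at most $\theta_k$.

Let $\varepsilon=1/(\beta\Delta)\le1$. Put $\sigma_\tau=s$ for $\tau<0$, and define
$$Y_\tau=\sum_{v:\ \tau<d(v)\le\tau+1+\varepsilon}\rho(\sigma_\tau,v).$$
By (5), both $u_k$ and $u_{k+1}$ occur in this sum when $\theta_k-1-\varepsilon<\tau<\theta_k-1$. Integrate the inequality
$$\rho(u_k,u_{k+1})\le\rho(\sigma_\tau,u_k)+\rho(\sigma_\tau,u_{k+1})$$
over this interval and sum over $k$. A node occurs at most $\Delta$ times among $u_1,\dots,u_r$, so
$$\varepsilon W^+\le2\Delta\int_{-2}^{\tau^*}Y_\tau\,d\tau. \tag{6}$$

Fix $\tau\ge0$ and condition on the history. If $v$ occurs in $Y_\tau$, its tree path leaves $R_\tau$ by a frontier arc $(i,j)$. It continues from $j$ along a simple path outside $R_\tau$ of cost at most $1+\varepsilon$. If this continuation has $k\ge0$ arcs, then
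$$\rho(\sigma_\tau,v)\le(k+1)\bigl(\rho(\sigma_\tau,i)+1\bigr).$$

There are at most $\Delta^k$ possible continuations with $k$ arcs. Each has cost at most $1+\varepsilon$ with probability at most $\beta^k(1+\varepsilon)^k/k!$. Since $\beta\Delta(1+\varepsilon)=\beta\Delta+1$, the conditional expectation of $Y_\tau$ is at most
$$\Phi_\tau\sum_{k\ge0}(k+1)\frac{(\beta\Delta+1)^k}{k!}=K\Phi_\tau .$$
For $\tau<0$, the same count for paths from $s$ gives $\mathbb EY_\tau\le K$. Now take expectations in (6), recalling that the history determines whether $\tau<\tau^*$. □

Since $1\le q\le W$ and $\alpha\le1$, the four lemmas give our main result.

**Theorem 3.5.** *Let $\mathcal G$ have out-degrees at most $\Delta$, let $D$ be any set of destinations, and let Assumption 2 hold. Every admissible method makes at least $W$ moves, and the Modified Auction Algorithm with pruning satisfies*
$$\mathbb EM\le\Bigl(2+\frac{6\beta\Delta^2}{\alpha}(\beta\Delta+2)e^{\beta\Delta+1}\Bigr)\mathbb EW .$$

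## 4. Results for Grids and Shallow Networks

We now estimate the optimal gain over the standard algorithm. Put $H=\sum_{k=1}^qh(v_k)$.

**Lemma 4.1.** *We have $H\le S\le4\Delta H$.*

**Proof.** The standard algorithm keeps $\pi_l\le c_{lp}+\pi_p$ on all remaining arcs, with equality on the candidate path [4]. It is therefore admissible. Call $d(x)+\pi_x$ the *label* of $x$. All nodes of the candidate path have label $\pi_s$.

In particular, $\pi_s=d(v_k)$ when $v_k$ is discovered. As $\pi_s$ changes only when the path is $(s)$, the path is rebuilt from $s$ for each discovery. Thus $S\ge H$.

By induction, after a price raise at $x$ its label is either $+\infty$ or $\theta_e$ for an arc $e$ whose tail is a reached node in the subtree of $x$. Every reached node off the path has had such a raise.

Consider the moves made while $\pi_s=\theta_e$, and let $u$ be the tail of $e$. An extension either uses $e$ or enters a node on the tree path to $u$. A node removed by a contraction has label above $\theta_e$ and is not entered again in this period. So there are at most $2(h(u)+1)$ such moves. Since $u\in\{v_0,\dots,v_{q-1}\}$, we get $S\le2\Delta(H+q)\le4\Delta H$. □

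For the rest of this section the costs are independent and uniform on $[0,1]$.

The grid has nodes $(x,y)$ with $1\le x\le L$ and $1\le y\le w$, where $2\le w\le L$. Neighbors are joined by arcs in both directions. The origin is $(1,1)$, and $D$ is any set of destinations containing $(L,w)$. Write $|u-v|$ for the number of grid steps from $u$ to $v$. The implied constants for grids are absolute.

For any node $u$ and $k\ge1$,
$$\mathbb P(\text{some simple $k$-arc path from $u$ costs at most }k/25)\le\frac{4^k(k/25)^k}{k!}\le2^{-k}. \tag{7}$$
Let $Z(u)\ge0$ be the maximum, over simple paths from $u$, of the number of arcs minus 25 times the cost. Put $Z^*(v)=\max_u(Z(u)-|u-v|)$. By (7), $\mathbb P(Z(u)\ge k)\le2^{1-k}$. Summing over $u$ gives $\mathbb P(Z^*(v)\ge k)\le18\cdot2^{-k}$. Both variables thus have bounded expectation.

**Lemma 4.2.** *On the grid, $\mathbb EW=\Omega(w^2L)$ and $\mathbb EH=\Theta(wL^2)$.*

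**Proof.** Let $a=(L-1)/50$ and $k=\min\{w,\lceil a\rceil\}\ge w/100$. By (7), with probability at least $1/2$ every node of the last column has distance greater than $2a$. Suppose that this happens, so that $\tau^*>2a$.

For $a\le\tau\le2a$, each of the first $k$ rows begins inside $R_\tau$ and ends outside it. Each of these rows therefore contains a frontier arc. As $\rho(u,v)\ge|u-v|$, we get $\Phi_\tau\ge k^2/4$. Lemma 3.3 gives $\mathbb EW\ge ak^2/8$.

On the same event, the nodes with $x\le\lceil a\rceil$ and $y\le k$ have distance at most $2a$ and depth at least $x-1$. Together with $H\ge1$, this gives $\mathbb EH=\Omega(wL^2)$. For the upper bound, use $h(v)\le25d(v)+Z(s)\le50L+Z(s)$. □

A *block* consists of $\ell=4\cdot10^8w^3$ consecutive columns. A *crossing* is a simple path inside a block from its first column to its last.

We use the van den Berg–Kesten inequality [3]; see [2] for continuous variables. It states that, for independent variables, the probability that two events are certified by disjoint sets of variables is at most the product of their probabilities.

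**Lemma 4.3.** *For each block there is an event of probability at least $1/8$, depending only on the costs inside the block, on which any two crossings that are shortest paths of the whole grid share a node.*

**Proof.** Let $X$ be the least cost of a crossing. Its law is continuous, so we can choose $\mu$ with $\mathbb P(X\le\mu)=1/2$. We first show that
$$\mathbb P(X\le\mu-2w)\ge3/8. \tag{8}$$

Put $\delta=1/(50\sqrt{w\ell})$, and replace each cost $c$ in the block by $c'=c-\delta c(1-c)$. The density of $c'$ on $[0,1]$ differs from 1 by at most $2\delta$. There are at most $4w\ell$ arcs, so the joint density $f$ of the new costs satisfies
$$\int(f-1)^2\le(1+4\delta^2)^{4w\ell}-1<1/64 .$$
By the Cauchy–Schwarz inequality, the old and new laws have total variation distance at most $1/16$.

The variables $U=2\min\{c,1-c\}$ are independent and uniform, and $c(1-c)\ge U/4$. Apply (7) to them. With probability at least $1-w2^{1-\ell}\ge15/16$, their sum along every crossing is at least $\ell/50$. In that case the replacement makes every crossing cheaper by at least $\delta\ell/200=2w$. The new minimum is thus at most $\mu-2w$ with probability at least $7/16$, which proves (8).

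Call the block *good* if $X\le\mu-2w$ and there are no two arc-disjoint crossings each of cost at most $\mu$. By (8) and the van den Berg–Kesten inequality, the block is good with probability at least $3/8-1/4=1/8$.

A crossing that is a shortest path costs at most $X+2w$. Indeed, its endpoints can be joined to the cheapest crossing along the two boundary columns. In a good block any two such crossings therefore share an arc. □

**Lemma 4.4.** *On the grid, $\mathbb EW=O(w^4L)$.*

**Proof.** Let $\Gamma$ be the tree path to $(L,w)$. For a node $v$, choose a node $z$ common to $\Gamma$ and the tree path to $v$ that minimizes $J(v)=|v-z|$.

Lay out disjoint consecutive blocks leftward, starting from the column of $v$, for as long as they fit. Both paths contain a crossing of each block. The blocks are independently good with probability at least $1/8$, and the first good block contains a common node. If no block is good, we can use the common node $s$. Hence $\mathbb EJ(v)\le8\ell+w$.

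Let $\bar v$ be the last node of $\Gamma$ with $d(\bar v)\le d(v)$. The tree paths from $z$ to $v$ and from $z$ to $\bar v$ each cost at most $d(v)-d(z)\le J(v)$. Therefore
$$\rho(v,\bar v)\le2\bigl(25J(v)+Z(z)\bigr)\le52J(v)+2Z^*(v),$$
and $\mathbb E\rho(v,\bar v)=O(w^3)$.

The nodes $\bar v_0,\bar v_1,\dots$ advance monotonically along $\Gamma$. The triangle inequality gives $W\le n+2\sum_v\rho(v,\bar v)$, and $n=wL$. □

Combining these lemmas with Theorem 3.5 and with $W\le S$ gives the following result.

**Theorem 4.5.** *Consider the two-way $w\times L$ grid with $2\le w\le L$ and independent uniform costs on $[0,1]$. Let the origin be a corner, and let the opposite corner be among the destinations. Then*
$$\mathbb ES=\Theta(wL^2),\qquad \mathbb EW=\Omega(w^2L),\qquad \mathbb EM=O\bigl(\min\{w^4L,\ wL^2\}\bigr).$$
*No admissible method reduces the expected number of moves of the standard algorithm by more than a factor $O(L/w)$. For fixed $w$, the modified algorithm reduces it from $\Theta(n^2)$ to $\Theta(n)$.*

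The other experiments in [6] add random arcs to the grid. We idealize such networks by graphs of bounded out-degree and logarithmic radius.

**Theorem 4.6.** *Fix $\Delta$ and $\kappa$. Suppose that the out-degrees are at most $\Delta$, that every node can be reached from $s$ by at most $\kappa\log n$ arcs, and that $D=\mathcal N\setminus\{s\}$. For independent uniform costs on $[0,1]$, each of $\mathbb EW$, $\mathbb EM$ and $\mathbb ES$ is $\Theta(n\log n)$.*

**Proof.** All distances are at most $\kappa\log n$. Counting paths as in (7) gives $\mathbb P(h(v)\ge k)\le(e\Delta\kappa\log n/k)^k$. Hence $\mathbb ES=O(n\log n)$ by Lemma 4.1.

The integral $\int_0^{\tau^*}|F_\tau|\,d\tau$ is at least the total cost of $T$. The cheapest arc entering a node of in-degree $a$ has expected cost $1/(a+1)$. By convexity the integral has expectation $\Omega(n)$. The times with $|F_\tau|<\sqrt n$ contribute only $O(\sqrt n\log n)$.

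At most $\Delta(\Delta+1)^{k+1}$ arcs have their tail within tree distance $k$ of a given node. Thus $\Phi_\tau=\Omega(|F_\tau|\log n)$ whenever $|F_\tau|\ge\sqrt n$. Lemma 3.3 gives $\mathbb EW=\Omega(n\log n)$. The claim follows from $W\le S$, $W\le M$ and Theorem 3.5. □

## 5. Two Examples

The examples show that Theorem 3.5 needs both random costs and a bound on the degree. They use the records and stages from the proof of Lemma 3.2. A record smaller than $\tau^*$ produces a stage unless its holder is refreshed first.

**Proposition 5.1.** *Under Assumption 1 alone, $M\le(\Delta n+2)W$. There are acyclic graphs with $\Delta=3$ and integer costs $O(n)$, satisfying Assumption 1, for which $M=\Omega(n)\,W$.*

**Proof.** The upper bound follows from Lemma 3.2, since $r\le\Delta q$ and $q\le W$.

For the example, take two paths $s,a_1,\dots,a_{2k}$ and $s,b_1,\dots,b_{2k}$. Their arcs cost 1, except that $(s,b_1)$ costs $2k+1$. Add a node $z$ and the single destination $t$, with
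$$c_{sz}=4k+1,\qquad c_{zt}=2k+1,\qquad c_{a_{k+i}z}=3k+i,\qquad c_{b_{k+i}z}=k+i+1\quad(1\le i\le k).$$
The numbers $\theta_e$ are $1,\dots,6k+2$. The order of discovery is the first path, the second path, $z$, and $t$. Hence $W=8k+2$.

When $z$ is discovered, $a_{k+i}$ has the record $4k+2i$ and $b_{k+i}$ has the record $4k+2i+1$. The following stages visit $a_{k+1},b_{k+1},a_{k+2},\dots,b_{2k}$ in turn, since none of these trips passes through a later node of this list. Thus $M\ge(2k-1)(2k+2)\ge4k^2$, while $n=4k+3$. □

**Proposition 5.2.** *There are graphs of unbounded degree for which, with independent uniform costs on $[0,1]$ and $D=\mathcal N\setminus\{s\}$,*
$$\mathbb EM=\Omega\bigl(n^{1/4}/\sqrt{\log n}\bigr)\,\mathbb EW .$$

**Proof.** Let $k$ be large. Take two paths of $k$ arcs from $s$, otherwise disjoint, ending at $a$ and $b$. Join $b$ to $k^2$ *leaves*, and join $a$ to $k$ *hubs*. Join every hub to each of $2k^2$ further nodes. Group these last nodes in pairs, and join the members of each pair in both directions. Then $n=\Theta(k^2)$.

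Put $\eta=4\sqrt{(\ln k)/k}<1/4$. Let $A$ be the event that every paired node has a two-arc route from $a$ of cost at most $\eta$. For a given node the $k$ routes are independent, so
$$\mathbb P(A^c)\le2k^2(1-\eta^2/2)^k\le2k^{-6}.$$
As $W=O(k^3)$ always, the event $A^c$ contributes $O(1)$ to $\mathbb EW$.

In (1), there are $O(k)$ terms involving a hub or a node of the two paths, each of size $O(k)$. Terms joining two leaves or two paired nodes have size $O(1)$. The remaining terms join a leaf and a paired node, and have size $O(k)$.

On $A$, there are at most $2+2N$ terms of the last kind, where $N$ counts the leaves with distance in $[d(a),d(a)+\eta]$. The distance of a leaf is a sum of $k+1$ uniform variables independent of $d(a)$. Its density is $O(k^{-1/2})$ by the local limit theorem. Therefore $\mathbb EN=O(k\sqrt{\log k})$ and
$$\mathbb EW=O\bigl(k^2\sqrt{\log k}\bigr).$$

The event $B=\{|d(a)-d(b)|\le1/10\}$ is independent of $A$. By the local limit theorem it has probability $\Omega(k^{-1/2})$. Condition on all costs except those of the leaf arcs and the arcs inside pairs, and suppose that $A$ and $B$ hold.

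In each pair, let $x$ be the member with the cheaper route through a hub, and let $e$ be the arc from $x$ to its partner. These $k^2$ numbers $\theta_e$ and the $k^2$ leaf distances are independent. Each is uniform on a unit interval containing $I=[d(a)+1/4,\ d(a)+3/4]$. Divide $I$ into $k^2$ equal cells. Each cell contains numbers of both kinds with probability at least $(1-e^{-1/2})^2$.

If $\theta_e\in I$, then $e$ is not a tree arc, and $x$ has no children in $T$. The node $x$ receives the record $\theta_e$ at its discovery, and no trip to another node passes through it. So $e$ has a stage whenever $\theta_e<\tau^*$.

Every cell containing both kinds of numbers, except possibly the last such cell, therefore forces a trip between a leaf and a paired node. Each trip takes at least $2k$ moves, and different cells give disjoint parts of the run. Hence $\mathbb EM=\Omega(k^{-1/2}\cdot k^3)$, and the ratio is $\Omega(\sqrt{k/\log k})$. □

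## 6. Conclusions

For bounded out-degree and costs satisfying Assumption 2, the second-minimum rule with pruning obtains, in expectation and up to a constant, all the savings in moves that an admissible method can obtain. A larger improvement must leave this class, for example by pricing unreached nodes, searching from both ends, or moving across several arcs at once.

On grids with uniform costs, the gain is bounded for square shapes and linear in the length for fixed width. This agrees qualitatively with the advantage on long grids reported in [6], although our constants are too large to predict measured times. The exact power of $w$ between the bounds $w^2L$ and $w^4L$ remains open.
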